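# A Short Proof of the Oracle Inequalities for Optimal Dyadic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the oracle inequalities of Blanchard, Schäfer, Rozenholc and Müller for optimal dyadic decision trees. One argument, made of a symmetrization and a Gaussian integral, covers all four of their settings. It yields explicit constants, improves the dependence on the number of classes for the square loss, and shows that the data need not be randomized for the logarithmic losses.

## 1 Introduction

This work concerns the optimal dyadic decision tree (ODT) of Blanchard, Schäfer, Rozenholc and Müller [5], which minimizes an empirical loss plus a fixed price per leaf. The main theorem of [5], called there the "theorem template", states that this tree achieves the best balance between approximation error and size, up to a constant factor. It covers classification, class probability estimation under square or logarithmic loss, and density estimation. Our aim is to prove all of it from first principles.

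The proof in [5] quotes a general model selection theorem [4, 14], which rests on Talagrand's concentration inequality and a peeling argument. A localized empirical process must then be bounded for each loss, by Bennett's inequality, by contraction, or by an orthonormal expansion. For the logarithmic losses the work is done under a perturbed distribution and transferred back. A direct union bound over the possible leaf frequencies would be easier, but outside of classification it costs an extra factor $\log n$.

More recently, Xu, Ghosh and Tan [17] used empirically localized Rademacher complexities to obtain oracle inequalities for trees with arbitrary cut positions. They treat regression and binary classification, with penalties involving $\log(nd)$. Cohen and Le Pennec [8] study partition-based conditional density estimation through bracketing entropy, for a loss weaker than the Kullback-Leibler (KL) divergence. In fixed-design least squares, a short argument is classical: the fitted vectors lie in a union of linear spaces, and one projects the noise onto each of them [3, 7, 9].

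The proof below carries this projection argument over to random design and to all four losses. It is closest to the work of Liang, Rakhlin and Sridharan [13] on square loss. From them we take symmetrization in the presence of a negative quadratic term, and the exact maximization of the resulting "offset" process over a linear space. Related shifted processes appear in [12, 16, 18].

What we add is the choice of the linear spaces, which contain losses rather than predictors. Once the leaf and the label are fixed, the loss of a tree is a constant. Hence its excess loss $g$ over a fixed reference, and also $g^2$, lie in a space with three dimensions per leaf and label. The quadratic substitution that produces the offset therefore stays inside this space, and no contraction, covering or localization is needed.

Section 2 fixes the setting, Section 3 states the results, and Section 4 is a brief discussion. Complete proofs are in the appendix.

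## 2 Setup

We observe $n$ independent copies $Z_i=(X_i,Y_i)$ of a variable $Z=(X,Y)$ with law $P$ on $[0,1]^d\times\{1,\dots,S\}$. Density estimation corresponds to $S=1$, and otherwise $S\ge2$. We write $Pg$ for the mean of $g(Z)$, and $P_ng=n^{-1}\sum_i g(Z_i)$.

### 2.1 Dyadic decision trees

A dyadic tree is a finite binary tree whose internal nodes each have two children and a label in $\{1,\dots,d\}$. The root represents $[0,1]^d$, and an internal node labeled $j$ halves its box along coordinate $j$. The leaves form a partition $\mathcal B$ into $|\mathcal B|$ cells.

Let $\mathfrak B_K$ be the set of partitions obtained when no label occurs more than $K$ times on a branch. Except in density estimation, $K=\infty$ is allowed.

### 2.2 Loss functions and model selection

We number the cases as in [5]. In each, $L(f)$ denotes the excess loss of $f$ over the target $f^*$, that is, the mean of $\ell(f)-\ell(f^*)$.

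**(1)** $f$ is a classifier, $\ell(f)=\mathbb I\{f(x)\ne y\}$, and $f^*$ is the Bayes classifier.

**(2a)** $f(x,\cdot)$ is a probability vector, $\ell(f)=\|f(x,\cdot)-e_y\|^2$ with $e_y$ the $y$-th basis vector, and $f^*(x,y)=P(Y=y\mid X=x)$. Then $L(f)=E\|f(X,\cdot)-f^*(X,\cdot)\|^2$.

**(2b)** $f$ and $f^*$ are as in (2a), and $\ell(f)=-\log f(x,y)$. Then $L(f)=P\log(f^*/f)$ is the conditional KL divergence.

**(3)** $f$ is a Lebesgue density, $f^*$ is the density of $X$, and $\ell(f)=-\log f(x)$. Again $L(f)=P\log(f^*/f)$.

Let $\mathcal C_{\mathcal B}$ be the set of functions of the relevant kind that are constant in $x$ on each cell of $\mathcal B$. For $\gamma>0$, the ODT estimator is
$$
(\widehat{\mathcal B},\widehat f)\in\operatorname*{Arg\,Min}_{\mathcal B\in\mathfrak B_K,\ f\in\mathcal C_{\mathcal B}}\big(P_n\ell(f)+\gamma|\mathcal B|\big).\tag{1}
$$
On the selected partition, $\widehat f$ is the majority vote, the vector of class frequencies, or the histogram. Ties and otherwise undetermined values on empty cells are settled by any fixed measurable rule.

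In cases (2b) and (3) the output is smoothed as in [5]:
$$
\widehat f^\rho=(1-S\rho)\widehat f+\rho .
$$
In these two cases all candidates in (1) are bounded by $M$, where $M=1$ in (2b) and $M=2^{dK}$ in (3).

## 3 Statistical guarantees

### 3.1 Oracle-type inequalities

The four cases share one condition on the penalty, in which only two parameters $R$ and $N$ vary.

**Theorem 1.** *Let $0<\theta<1$. With $R$ and $N$ as specified below, assume*
$$
\gamma\ \ge\ \frac{10\,R\log(4dN)}{\theta\,n},\tag{2}
$$
*and put $\Omega=\inf_{\mathcal B\in\mathfrak B_K}\inf_{f\in\mathcal C_{\mathcal B}}\big(L(f)+\gamma|\mathcal B|\big)$.*

- **Case (1).** *Suppose that for some $\eta_0>0$ and all $x$,*
$$
P(Y=f^*(x)\mid X=x)-\max_{y\ne f^*(x)}P(Y=y\mid X=x)\ge\eta_0.\tag{3}
$$
*Take $R=1/\eta_0$ and $N=S$. Then $(1-\theta)\,EL(\widehat f)\le\Omega$.*

- **Case (2a).** *Take $R=8$ and $N=3^S$. Then $(1-\theta)\,EL(\widehat f)\le\Omega$.*

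- **Cases (2b) and (3).** *Let $0<S\rho\le3/4$, and take $R=2+\log(M/\rho)$ and $N=3^S$. Then*
$$
(1-\theta)\,EL(\widehat f^\rho)\le\Omega+3S\rho .
$$
*Moreover, let $\widetilde f^\rho$ be computed by the same rule from a randomly altered sample, which differs from the original one with probability at most $S/n$. Then $EL(\widetilde f^\rho)\le EL(\widehat f^\rho)+\gamma$.*

The estimator analyzed in [5] for the logarithmic losses is such an $\widetilde f^\rho$, with $\rho=n^{-3}$. Each label in (2b), or each point in (3), is redrawn uniformly with probability $\rho$. Taking $\theta=1/2$ gives the main theorem of that paper.

**Corollary 1 (the theorem template of [5]).** *Assume, according to the case:*

- **(1)** *condition (3) holds and $\gamma\ge60(\log d+\log S)/(\eta_0n)$;*
- **(2a)** *$\gamma\ge320(S+\log d)/n$;*
- **(2b)** *$n\ge2$, $S\le n^2/\log n$ and $\gamma\ge240(S+\log d)\log(n)/n$;*
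- **(3)** *$n\ge2$ and $\gamma\ge600(dK+\log n)\log(\max(d,2))/n$.*

*Let $\check f$ be $\widehat f$ in the first two cases, and either $\widehat f^\rho$ or $\widetilde f^\rho$ with $\rho=n^{-3}$ in the last two. Then*
$$
EL(\check f)\le2\inf_{\mathcal B\in\mathfrak B_K}\inf_{f\in\mathcal C_{\mathcal B}}\big(L(f)+2\gamma|\mathcal B|\big)+\frac9n.\tag{4}
$$

**Remarks and comments.**

- The corollary is somewhat stronger than the original statement. That statement requires $S^2$ instead of $S$ in (2a). In (2b) and (3) it has $4\gamma|\mathcal B|$ instead of $2\gamma|\mathcal B|$, and covers only the randomized estimator.

- It is remarked in [5] that the leading factor can approach 1 if the penalty is increased. The parameter $\theta$ makes this explicit.

- In case (3), the condition printed in [5] has $\log d$ in place of $\log\max(d,2)$. For $d=1$ this allows $\gamma=0$, and the correction is necessary. Indeed, let $X$ be uniform, $\gamma=0$ and $2^K\ge2n$. Whatever the sample, the selected histogram vanishes on at least half of $[0,1]$. Its smoothed version $f$ therefore satisfies $L(f)=\int(f-1-\log f)\ge(\rho-1-\log\rho)/2$. This tends to infinity with $n$, whereas the infimum in (4) is zero.

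### 3.2 Adaptation to anisotropy

For completeness we also recover the convergence rate that [5] deduces from the oracle inequality. Consider case (2a) with $S=2$, and identify $f$ with $f(\cdot,1)$, so that $L(f)=2\|f-f^*\|_{2,P}^2$.

For a vector $\delta$ with positive entries, let $U(x,\delta)=\{x':|x'_i-x_i|\le\delta_i\text{ for all }i\}$. With $X'$ an independent copy of $X$, define
$$
H_{p,q}(\delta)=E_X\Big[E_{X'}\big[\,|f^*(X)-f^*(X')|^q\ \big|\ X'\in U(X,\delta)\big]^{p/q}\Big]^{1/p}.
$$
Infinite exponents stand for essential suprema.

**Theorem 2.** *Let $p,q\in[2,\infty]$ and $\alpha\in(0,1]^d$, and suppose that $H_{p,q}(\delta)\le c\sum_i\delta_i^{\alpha_i}$ for all $\delta$. Assume one of the following:*

- *$q=\infty$, in which case put $A=1$;*
- *$X$ has a density with values in $[m_0,m_1]\subset(0,\infty)$, in which case put $A=2^dm_1/m_0$.*

*If $K\ge\lfloor\log_2n\rfloor$ and $\gamma\ge320(2+\log d)/n$, then, with $s^{-1}=\sum_i\alpha_i^{-1}$,*
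$$
E\|\widehat f-f^*\|_{2,P}^2\le(8Ac^2d^2+n\gamma)\,n^{-2s/(1+2s)}.
$$

**Comments.** For $\gamma$ of order $1/n$ this is Theorem 1 of [5], with the sign of the exponent corrected. The deduction from the oracle inequality is theirs, following Donoho [9].

## 4 Discussion

The argument uses two properties of dyadic trees: their number grows only exponentially with the number of leaves, and their losses take one value per leaf and label. The particular loss enters only through a uniform bound and a comparison between its second moment and its mean. The same proof therefore applies to other fixed families of partitions with such a counting bound. It does not address cut positions chosen from the data, and the numerical constants are not meant as tuning advice.

## References

[1] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37:1034–1054, 1991.

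[2] A. Barron and C. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19:1347–1369, 1991.

[3] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

[4] G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Ann. Statist.*, 36:489–531, 2008.

[5] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 66:209–241, 2007.

[6] G. Castellan. Histograms selection with an Akaike type criterion. *C. R. Acad. Sci. Paris, Sér. I*, 330:729–732, 2000.

[7] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 49:2531–2551, 2021.

[8] S. Cohen and E. Le Pennec. Conditional density estimation by penalized likelihood model selection and applications. arXiv:1103.2021, 2011.

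[9] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 25:1870–1911, 1997.

[10] T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, 16:1793–1861, 2015.

[11] D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52), 2012.

[12] G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.*, 6:1803–1837, 2012.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015. arXiv:1502.06134.

[14] P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9:245–303, 2000.

[15] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 52:1335–1353, 2006.

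[16] M. Wegkamp. Model selection in nonparametric regression. *Ann. Statist.*, 31:252–273, 2003.

[17] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[18] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.

## A Proofs of the theorems

The only probabilistic estimate we need is the following. Its symmetrization step follows [13], and the Gaussian integral is a standard device, used for instance in [11].

**Proposition 1.** *Let $(V_m)$ be a nonempty countable family of finite-dimensional spaces of bounded measurable functions. Let the numbers $x_m$ satisfy $\sum_m2^{\dim(V_m)/2}e^{-x_m}\le1$. Then*
$$
\Delta=\sup_m\sup_{h\in V_m}\Big[(P-P_n)h-(P+P_n)h^2-\frac{2x_m}n\Big]
$$
*is integrable, and $E\Delta\le0$.*

*Proof.* The suprema may be restricted to countable dense sets, so $\Delta$ is measurable. Taking $h=0$ shows that it is bounded below.

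By Jensen's inequality, replacing $P$ by the empirical measure of an independent sample $(Z_i')$ can only increase $E\Delta$. Exchanging $Z_i$ and $Z_i'$ preserves the joint law and the quadratic term. Hence, with independent uniform signs $\sigma_i$,
$$
\begin{aligned}
nE\Delta&\le E\sup_{m,\,h\in V_m}\Big[\sum_i\Big(\sigma_i\big(h(Z_i')-h(Z_i)\big)-h(Z_i')^2-h(Z_i)^2\Big)-2x_m\Big]\\
&\le2E\sup_{m,\,h\in V_m}\Big[\sum_i\big(\sigma_ih(Z_i)-h(Z_i)^2\big)-x_m\Big]\\
&=2E\sup_m\Big[\tfrac14\|\Pi_m\sigma\|^2-x_m\Big].
\end{aligned}
$$
Here $\Pi_m$ is the orthogonal projection of $\mathbb R^n$ onto $\{(h(Z_i))_i:h\in V_m\}$, and the last line follows by completing the square.

Fix the sample, and let $G$ be a standard Gaussian vector in $\mathbb R^n$. Since $\cosh v\le e^{v^2/2}$,
$$
E_\sigma e^{\|\Pi_m\sigma\|^2/4}=E_GE_\sigma e^{\langle\Pi_mG,\sigma\rangle/\sqrt2}\le E_Ge^{\|\Pi_mG\|^2/4}=2^{\operatorname{rank}(\Pi_m)/2}\le2^{\dim(V_m)/2}.
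$$
The inequality $\sup_mv_m\le\sum_me^{v_m}-1$ now gives $E\Delta\le0$. □

We next apply this to trees. Fix a bounded measurable reference function $\ell_0$ and a number $R>0$. Let $\mathcal G_{\mathcal B}$ be the set of functions $g=u-\ell_0$ such that $u$ is constant on each set $b\times\{y\}$ with $b\in\mathcal B$, and
$$
|g|\le R,\qquad Pg^2\le R\,Pg.\tag{5}
$$
In case (1) we require in addition that $u=\ell(f)$ for some $f\in\mathcal C_{\mathcal B}$. Recall that $N=S$ in that case, and $N=3^S$ otherwise.

**Proposition 2.** *Under (2), there is an integrable variable $W$ with $EW\le0$ such that, for all $\mathcal B\in\mathfrak B_K$ and $g\in\mathcal G_{\mathcal B}$,*
$$
(1-\theta)Pg\le P_ng+\gamma|\mathcal B|+W.\tag{6}
$$

*Proof.* Put $a=\theta/(2R)$ and $t=2a/5$. To each $g\in\mathcal G_{\mathcal B}$ associate
$$
h=t\,(g-ag^2).
$$
Since $|ag|\le1/2$, we have $h^2\le\frac94t^2g^2\le ta\,g^2$. By (5),
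$$
\theta Pg\ge2aPg^2=a(P-P_n)g^2+a(P+P_n)g^2 .
$$
Subtracting this from $(P-P_n)g$ and multiplying by $t$ gives
$$
t\big[(1-\theta)Pg-P_ng\big]\le(P-P_n)h-(P+P_n)h^2.\tag{7}
$$

On each set $b\times\{y\}$, the function $h$ is a polynomial of degree at most two in $\ell_0$. So $h$ belongs to
$$
V_{\mathcal B}=\operatorname{span}\big\{\mathbb I_{b\times\{y\}}\,\ell_0^{\,j}:\ b\in\mathcal B,\ 1\le y\le S,\ j=0,1,2\big\},
$$
and $2^{\dim(V_{\mathcal B})/2}\le3^{S|\mathcal B|}$. In case (1) there are at most $S^{|\mathcal B|}$ functions $h$, and instead of $V_{\mathcal B}$ we use the span of each one separately.

Either way, the numbers $2^{\dim(V)/2}$, summed over the spaces $V$ attached to $\mathcal B$, total at most $2N^{|\mathcal B|}$. Give each of these spaces the weight $x_{\mathcal B}=|\mathcal B|\log(4dN)$. Lemma 2 below shows that the hypothesis of Proposition 1 holds.

The right side of (7) is thus at most $\Delta+2x_{\mathcal B}/n$, and (2) says that $2x_{\mathcal B}/n\le t\gamma|\mathcal B|$. Take $W=\Delta/t$. □

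**Proof of Theorem 1, cases (1) and (2a).** Take $\ell_0=\ell(f^*)$. For $f\in\mathcal C_{\mathcal B}$ put $g_f=\ell(f)-\ell_0$, so that $Pg_f=L(f)$. We check (5).

- In case (1), $|g_f|\le\mathbb I\{f\ne f^*\}\le1/\eta_0$. By (3), $Pg_f\ge\eta_0P(f\ne f^*)\ge\eta_0Pg_f^2$.
- In case (2a), the probability simplex has diameter $\sqrt2$, so $|g_f|\le2$. For the same reason, $g_f=\langle f-f^*,\,f+f^*-2e_y\rangle$ satisfies $g_f^2\le8\|f-f^*\|^2$. Hence $Pg_f^2\le8Pg_f$.

By (6) and then (1), for any fixed $\mathcal B\in\mathfrak B_K$ and $f\in\mathcal C_{\mathcal B}$,
$$
(1-\theta)L(\widehat f)\le P_ng_{\widehat f}+\gamma|\widehat{\mathcal B}|+W\le P_ng_f+\gamma|\mathcal B|+W .
$$
Take expectations, then the infimum. □

**Proof of Theorem 1, cases (2b) and (3).** Here $\ell(f^*)$ may be unbounded, so we use a truncated reference.

In case (2b), let $\mu$ be the product of the law of $X$ and counting measure, and let $\bar f=f^*$. In case (3), let $\mu$ be Lebesgue measure, and let $\bar f$ be the average of $f^*$ on each dyadic cube of side $2^{-K}$. In both cases $\mu$ has mass $S$ and $P=f^*\mu$. Also $\bar f$ and $\widehat f^\rho$ are probability densities for $\mu$, bounded by $M$. Put
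$$
f_0=\max(\bar f,\rho),\qquad\ell_0=-\log f_0,\qquad g=\log(f_0/\widehat f^\rho).
$$

Both $f_0$ and $\widehat f^\rho$ take values in $[\rho,M]$, so $|g|\le R-2$. Moreover,
$$
Pe^{-g}=\int\bar f\,\frac{\widehat f^\rho}{f_0}\,d\mu\le\int\widehat f^\rho\,d\mu=1,
$$
where in case (3) the first equality holds because $\widehat f^\rho/f_0$ is constant on each of the cubes. Lemma 1 below then gives $Pg^2\le R\,P(e^{-g}-1+g)\le R\,Pg$. Thus $g\in\mathcal G_{\widehat{\mathcal B}}$.

Fix $\mathcal B\in\mathfrak B_K$ and $f\in\mathcal C_{\mathcal B}$ with $L(f)<\infty$; if there is none, then $\Omega=\infty$ and the bound is trivial. Since $S\rho\le3/4$, we have $\widehat f^\rho\ge(1-S\rho)\widehat f\ge e^{-2S\rho}\widehat f$. By (6) and (1),
$$
(1-\theta)Pg\le P_n\log(f_0/f)+\gamma|\mathcal B|+2S\rho+W.\tag{8}
$$

Let $\kappa=P\log(f^*/f_0)$, which is at most $L(f)+\log(M/\rho)<\infty$. From $\log v\ge1-1/v$ and $f_0\le\bar f+\rho$, we get $\kappa\ge1-\int f_0\,d\mu\ge-S\rho$. Now $Pg=L(\widehat f^\rho)-\kappa$ and $P\log(f_0/f)=L(f)-\kappa$. Taking expectations in (8) therefore yields
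$$
(1-\theta)\,EL(\widehat f^\rho)\le L(f)+\gamma|\mathcal B|+2S\rho-\theta\kappa\le L(f)+\gamma|\mathcal B|+3S\rho .
$$

Finally, $\widetilde f^\rho=\widehat f^\rho$ unless the sample is altered. Both take values in $[\rho,M]$, so $L(\widetilde f^\rho)\le L(\widehat f^\rho)+R$ in any event. The alteration thus adds at most $RS/n$ to the expected loss, and $RS/n\le\gamma$ by (2). □

Two standard facts were used above. The first is the usual means of comparing the moments of a log-likelihood ratio; see [2, 5, 6, 10] for variants.

**Lemma 1.** *For all real $v$, $\ v^2\le(2+|v|)(e^{-v}-1+v)$.*

*Proof.* For $v\le0$, use $e^{-v}-1+v\ge v^2/2$. For $v\ge0$, the right side minus the left side equals $(2+v)e^{-v}+v-2$. This vanishes at $0$ and has derivative $1-(1+v)e^{-v}\ge0$. □

The second is a Kraft inequality, of the kind used in [1, 5, 15].

**Lemma 2.** *The sum of $(4d)^{-|\mathcal B|}$ over all dyadic partitions $\mathcal B$ is at most $1/2$.*

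*Proof.* Let $T_k$ be the corresponding sum over dyadic trees of depth at most $k$. Then $T_0=1/(4d)$, and decomposing at the root gives $T_{k+1}=1/(4d)+dT_k^2$. By induction, $T_k\le1/(2d)$ for all $k$. □

**Proof of Corollary 1.** With $\theta=1/2$, condition (2) reads $n\gamma\ge20R\log(4dN)$. It follows from the stated assumptions by these bounds:

- for $S\ge2$, $\ \log(4dS)\le3(\log d+\log S)$ and $\log(4d\,3^S)\le2(S+\log d)$;
- in case (3), $\ \log(4dN)=\log(12d)\le5\log\max(d,2)$;
- for $n\ge2$ and $\rho=n^{-3}$, $\ 2+\log(M/\rho)\le6\log n+\log M$.

In cases (2b) and (3) we have $S\rho\le1/(n\log n)\le3/4$, and hence also $6S\rho\le9/n$. The randomization of [5] alters the sample with probability at most $n\rho\le S/n$. In every case, Theorem 1 gives $EL(\check f)\le2\Omega+\gamma+9/n$. This implies (4), because $|\mathcal B|\ge1$. □

**Proof of Theorem 2.** Put $r=n^{-s/(1+2s)}$, $k_i=\lfloor\alpha_i^{-1}\log_2(1/r)\rfloor$ and $\delta_i=2^{-k_i}$. Since $s\le\alpha_i$, we have $k_i\le K$. The regular grid $\mathcal B$ with side lengths $\delta_i$ satisfies $|\mathcal B|\le r^{-1/s}=nr^2$, and $\delta_i^{\alpha_i}\le2r$.

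Let $f$ be the conditional mean of $f^*(X)$ on each cell, with any value in $[0,1]$ on null cells. Let $b(x)$ be the cell containing $x$, so that $b(x)\subset U(x,\delta)$. By Jensen's inequality,
$$
\|f-f^*\|_{2,P}^2\le E_XE_{X'}\big[(f^*(X)-f^*(X'))^2\ \big|\ X'\in b(X)\big].
$$
The right side is at most $H_{2,\infty}(\delta)^2$. Under the density assumption it is also at most $AH_{2,2}(\delta)^2$, because $P(X'\in U(x,\delta))\le A\,P(X'\in b(x))$.

As $H_{p,q}$ is nondecreasing in $p$ and $q$, in both situations $\|f-f^*\|_{2,P}^2\le A(2cdr)^2$. Theorem 1 with $\theta=1/2$ then gives
$$
E\|\widehat f-f^*\|_{2,P}^2\le2\|f-f^*\|_{2,P}^2+\gamma|\mathcal B|\le(8Ac^2d^2+n\gamma)\,r^2.\qquad\square
$$
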